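# Iterating the Sequential Knockoff Sampler: Entropy Maximization and a Phase Transition in the Number of Knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Gimenez and Zou (2019) give two constructions of $\kappa$ simultaneous knockoffs: entropy maximization for Gaussian features, and a sequential sampler for arbitrary features. We ask what happens if the sequential sampler keeps running after its first pass. We show that its output is an exact multi-knockoff at every step, and that it converges in total variation to the maximum entropy multi-knockoff. This holds for every feature distribution for which the entropy problem has a finite value, with no positivity or regularity assumption. For Gaussian features, a single pass can make most knockoffs exponentially close to their originals, whereas $O(\kappa d\log(\kappa d/\varepsilon))$ greedy updates come within $\varepsilon$ of the maximum entropy, for every covariance matrix in dimension $d$. For binary features we find a sharp computational threshold. On an explicit family of sparse graphical models, one or two maximum entropy knockoffs can be sampled in polynomial time, and three cannot unless NP = RP.

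## 1 INTRODUCTION

A recurring task in statistics is to decide which of the features $X=(X_1,\dots,X_d)$ influence an outcome $Y$. In genetics, for instance, the features are variants and the outcome is a disease. The Model-X knockoff procedure (Candès et al., 2018) compares each feature with a synthetic control, and bounds the false discovery rate (FDR) without a model for $Y$. Gimenez and Zou (2019) extend it to $\kappa$ simultaneous controls, which lowers the minimum number of discoveries that it can report.

The power of the procedure depends on how the controls are sampled. Gimenez and Zou propose maximizing the joint entropy of features and knockoffs, and solve this problem for Gaussian features. Spector and Janson (2022) explain the benefit of this criterion: it prevents features from being reconstructed from the other variables. They and Chu et al. (2024) develop coordinate methods for the Gaussian case. For discrete features, Spector and Janson (2022, Appendix E) formulate a convex program of exponential size.

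For general features, Gimenez and Zou instead extend the Sequential Conditional Independent Pairs (SCIP) sampler of Candès et al. (2018). SCIP underlies knockoffs for hidden Markov models (Sesia et al., 2019), and an approximate multi-knockoff version is used on sequencing data (He et al., 2021). It visits each feature once and does not refer to any objective. To our knowledge, the effect of visiting the features again has not been studied.

**Our Contributions.** We show that SCIP is the first pass of an algorithm that maximizes entropy for arbitrary features (Theorem 3.2). The limit is characterized by one property: given everything else, a feature and its knockoffs are independent. For Gaussian features we show that one pass can fail badly (Proposition 2.1), and we give an iteration bound that does not depend on the covariance (Proposition 3.4). Finally, we show that the complexity of sampling maximum entropy multi-knockoffs can change abruptly with $\kappa$ (Theorem 4.1).

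## 2 BACKGROUND ON MULTI-KNOCKOFFS

Each feature takes values in a standard Borel space, so it may be discrete, continuous, or a group of variables. Let $P$ be the law of $X$, let $P_j$ be its marginals, and let $\mu=P_1\otimes\dots\otimes P_d$. Fix $\kappa\ge1$ and write
$$n=\kappa+1,\qquad \theta=\kappa/n .$$
We consider arrays $(X^0,\dots,X^\kappa)$, in which $X^0$ is the original vector. The $j$th *block* is $B_j=(X_j^0,\dots,X_j^\kappa)$, and $B_{-j}$ denotes all the other blocks.

**Definition 2.1.** A law $Q$ on arrays is a *multi-knockoff law* for $P$ if $X^0\sim P$ and $Q$ is invariant under permuting the entries of any block.

If knockoffs are drawn from such a law without looking at $Y$, the selection procedure of Gimenez and Zou (2019, Proposition 3.3) controls the FDR.

For $\omega\in\{0,\dots,\kappa\}^d$, we call $X^\omega=(X_1^{\omega_1},\dots,X_d^{\omega_d})$ a *corner* of the array. Every corner has law $P$. For a function $g\ge0$ of $d$ variables, set
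$$\Pi g(x)=\prod_\omega g(x^\omega).$$

**Entropy Maximization.** Let $\nu=\mu^{\otimes n}$ and $J(Q)=\mathrm{KL}(Q\|\nu)$. When the marginal entropies are finite, $J(Q)=n\sum_jH(X_j)-H(Q)$. We therefore define a *maximum entropy* multi-knockoff law to be a minimizer of $J$. Marginalizing gives $J(Q)\ge\mathrm{KL}(P\|\mu)$, so the problem has a finite value only if
$$\mathrm{KL}(P\|\mu)<\infty. \tag{1}$$

Suppose that $P$ is Gaussian with covariance $\Sigma\succ0$. For $s\in[0,\infty)^d$, write $D=\mathrm{diag}(s)$ and $R=\Sigma-\theta D$. If $R\succ0$, there is a Gaussian multi-knockoff law $Q^{(s)}$ with $\mathrm{Cov}(X^k,X^l)=\Sigma-D$ for $k\ne l$. Since $\mathbb E(X_j^0-X_j^1)^2=2s_j$, a feature with $s_j\approx0$ is nearly identical to its knockoffs. The construction of Gimenez and Zou uses the maximizer $s^*$ of
$$\Phi(s)=\log\det R+\kappa\sum_j\log s_j=2H(Q^{(s)})+\text{constant}. \tag{2}$$

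**Collapse of the Sequential Sampler.** For $j=1,\dots,d$, SCIP draws $X_j^1,\dots,X_j^\kappa$ independently from the law of $X_j^0$ given $X^0_{-j}$ and the knockoffs already drawn (Gimenez and Zou, 2019, Algorithm 2). Early knockoffs reveal information about later features. The effect can be severe even when all correlations are of order $1/d$.

**Proposition 2.1.** *Let $P$ be Gaussian with $\Sigma^{-1}=I+\frac\beta d\mathbf 1\mathbf 1^\top$, where $\beta>0$. Then $s_j^*\ge1/(1+\beta)$ for every $j$, whereas SCIP outputs $Q^{(s)}$ with*
$$s_{j+1}\le\frac d\beta\exp\Big\{-\theta\Big(j-\frac d{\beta\kappa}\Big)\Big\},\qquad 0\le j<d .$$

We prove this in Appendix B.2. For $\beta=1$ and $\kappa=5$, the covariance has condition number 2, yet asymptotically four fifths of the features receive knockoffs that are essentially copies.

## 3 ITERATED SEQUENTIAL MULTI-KNOCKOFFS

### 3.1 Sampling Procedure

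Given an array with law $Q$, keep $X_j^0$ and $B_{-j}$, and replace $X_j^1,\dots,X_j^\kappa$ by independent draws from $\mathcal L_Q(X_j^0\mid B_{-j})$. Let $T_jQ$ denote the resulting law.

> **Algorithm 1: Iterated SCIP**
>
> **Input:** features $X^0\sim P$.
>
> 1. Set $X^1=\dots=X^\kappa=X^0$, and let $Q_0$ be the law of this array.
> 2. For $t=1,2,\dots$, with $j$ running cyclically through $1,\dots,d$: redraw $X_j^1,\dots,X_j^\kappa$ independently from $\mathcal L_{Q_{t-1}}(X_j^0\mid B_{-j})$, and set $Q_t=T_jQ_{t-1}$.

The first $d$ steps are exactly SCIP. The algorithm is not a Gibbs sampler for a fixed target, because its conditional laws change at every step.

**Lemma 3.1.** *If $Q$ is a multi-knockoff law for $P$, then so is $T_jQ$, and*
$$J(Q)=J(T_jQ)+\mathrm{KL}(Q\|T_jQ). \tag{3}$$
*Moreover, $J(Q_d)\le n^d\,\mathrm{KL}(P\|\mu)$.*

The proof is in Appendix A.1. Thus the FDR is controlled exactly after any fixed number of steps. The lemma also shows that (1) is sufficient for the entropy problem to have a finite value. Our main result assumes nothing else.

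**Theorem 3.2.** *Suppose that $\mathrm{KL}(P\|\mu)<\infty$. There is a unique maximum entropy multi-knockoff law $Q^*$, and $Q_t\to Q^*$ in total variation. For a multi-knockoff law $Q\ll\nu$, the following are equivalent:*

- *(i) $Q=Q^*$.*
- *(ii) For every $j$, the variables $X_j^0,\dots,X_j^\kappa$ are conditionally independent given $B_{-j}$.*
- *(iii) $dQ/d\nu=\Pi g$ for some measurable $g\ge0$.*

We prove the theorem in Appendix A. For strictly positive laws on a finite set, the equivalences would follow from Lagrange multipliers and the Hammersley–Clifford theorem. The general case has two obstacles. The Hammersley–Clifford theorem can fail when there are zeros (Moussouris, 1974). Also, bounded entropy gives only weak compactness, and weak limits need not preserve conditional independence.

We avoid both by showing that *approximate* conditional independence in every block forces an *approximate* factorization over corners, with or without zeros. We then compare two such factorizations with the Hölder inequality for box norms (Gowers, 2007; Hatami, 2010; Conlon and Lee, 2017). For two finite-valued features, the entropy problem is the complete bipartite case of one studied by Szegedy (2015), who also uses conditionally independent couplings.

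The condition $Q\ll\nu$ is automatic for discrete features, but cannot be dropped in general. Take $d=2$ and $X_j^k=(U_j^k,\,Z_0+Z_1U_j^k)$, where all the $U$'s and $Z$'s are independent standard Gaussians. Condition (1) holds. Each block determines the random line, so (ii) holds as well. However, $Q$ is singular, so $J(Q)=\infty$.

### 3.2 Gaussian Features

For Gaussian features, the update acts only on the vector $s$.

**Lemma 3.3.** *If $R\succ0$, then $T_jQ^{(s)}=Q^{(s')}$, where $s'_i=s_i$ for $i\ne j$ and*
$$s_j'=\theta s_j+1/(R^{-1})_{jj}. \tag{4}$$
*The updated matrix $R$ is positive definite. If all $s_i>0$, then $\Phi(s')-\Phi(s)=\gamma(r_j)$, where*
$$r_j=\frac{s_j(R^{-1})_{jj}}n,\qquad \gamma(r)=n\log\frac{1+\kappa r}n-\kappa\log r .$$

Formula (4) is exact coordinate ascent on (2), the step used by Spector and Janson (2022) and Chu et al. (2024). It is a relative of the covariance selection algorithm of Wermuth and Scheidt (1977). So Gaussian SCIP is one sweep of the usual entropy solver, started from $s=0$. We are not aware of an earlier iteration bound for this solver. With a greedy order, we obtain one that is uniform in $\Sigma$.

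**Proposition 3.4.** *Let $\Sigma\succ0$ and $0<\varepsilon\le1$. Start from $s_j=1/(d\,(\Sigma^{-1})_{jj})$, and always update a coordinate that maximizes $\gamma(r_j)$. After at most $13\,\kappa d\log(e\kappa d/\varepsilon)$ updates,*
$$\mathrm{KL}(Q^{(s)}\|Q^*)=H(Q^*)-H(Q^{(s)})\le\varepsilon .$$

Each update is a rank-one change of $R^{-1}$ and takes $O(d^2)$ arithmetic operations. Both results are proved in Appendix B.

## 4 A PHASE TRANSITION IN THE NUMBER OF KNOCKOFFS

In the Gaussian case, our bound grows almost linearly with $\kappa$. We now show that for binary features, one additional knockoff can make the problem intractable.

Let $G=(V,E)$ be a graph of maximum degree at most $\Delta$, and let $\partial u$ be the set of neighbors of $u$. Give each vertex $u$ a *cluster* of binary features $x_{u,c}$, indexed by $c\in\{0,1\}^{\partial u}$. Working modulo 2, define
$$v_u=\sum_c x_{u,c},\qquad a_{uw}=\sum_c c_w\,x_{u,c}\quad(w\in\partial u).$$
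Let $P_G$ be the uniform law on the set $A_G$ of solutions of
$$a_{uw}+a_{wu}=v_uv_w\qquad\text{for all }uw\in E. \tag{5}$$
The relation on each edge is that of the nonlocal box of Popescu and Rohrlich (1994). It allows either endpoint to vary, but does not allow both to vary independently.

For fixed $\Delta$, the law $P_G$ is a graphical model of bounded degree with $d\le2^\Delta|V|$. It can be sampled and evaluated in linear time.

Given an array, let $S$ be the set of vertices whose cluster contains a feature that differs from one of its knockoffs. Recall that the *hard-core model* with fugacity $\lambda$ gives each independent set $S$ of $G$ probability $\lambda^{|S|}/Z_G(\lambda)$. Write $\lambda_c(\Delta)=(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$.

**Theorem 4.1.** *Fix $\Delta\ge3$ and $\kappa\ge1$, and let $\lambda=2^\kappa-1$. Let $Q^*$ be the maximum entropy multi-knockoff law for $P_G$.*

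- *(a) Under $Q^*$, the set $S$ is independent of $X^0$ and follows the hard-core model with fugacity $\lambda$.*
- *(b) If the features are ordered by cluster, each pass of Algorithm 1 performs one sweep of the Gibbs sampler for this model, and takes linear time.*
- *(c) If $\lambda<\lambda_c(\Delta)$, knockoffs can be sampled from $Q^*(\cdot\mid X^0)$ to total variation error $\varepsilon$ in time polynomial in $d$ and $1/\varepsilon$.*
- *(d) If $\lambda>\lambda_c(\Delta)$, then unless NP = RP, no polynomial-time algorithm samples from $Q^*$ to total variation error $1/4$ for all such $G$.*

We prove this in Appendix C. The case $\lambda=\lambda_c(\Delta)$ never occurs, so the classification is complete:

| Degree $\Delta$ | $\lambda_c(\Delta)$ | $\kappa=1$ | $\kappa=2$ | $\kappa\ge3$ |
|---|---|---|---|---|
| $3$ | $4$ | polynomial | polynomial | hard |
| $4$ | $27/16$ | polynomial | hard | hard |
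| $5$ | $256/243$ | polynomial | hard | hard |
| $\ge6$ | $<1$ | hard | hard | hard |

The closest earlier result is due to Bates et al. (2021). They prove an exponential lower bound for general-purpose exact samplers that access $P$ only through an unnormalized density. In Theorem 4.1 the distribution is explicit, a constant error is allowed, and SCIP runs in linear time. The difficulty therefore comes from maximizing the entropy.

## 5 DISCUSSION

The two multi-knockoff constructions of Gimenez and Zou are the first pass and the limit of a single algorithm. Every intermediate step is a valid multi-knockoff, so stopping early costs entropy but never FDR control.

Theorem 3.2 gives no rate, and the conditional laws in Algorithm 1 may be expensive to compute. Theorem 4.1 shows that some such limitation is unavoidable: even when every pass is cheap, polynomially many passes do not always suffice unless NP = RP. The laws $P_G$ have hard constraints. We do not know whether a similar threshold in $\kappa$ occurs for Ising models with bounded interactions, or how many passes hidden Markov models require.

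# APPENDIX

## A CONVERGENCE FOR GENERAL FEATURES

### A.1 Proof of Lemma 3.1

The update preserves the joint law of $(X_j^0,B_{-j})$, and hence the law of $X^0$. Under $T_jQ$, the entries of $B_j$ are i.i.d. given $B_{-j}$, so they can be permuted. The law of $(X_j^0,B_{-j})$ is invariant under permutations within any other block. Hence so is the kernel $\pi=\mathcal L_Q(X_j^0\mid B_{-j})$, almost surely, and so is $T_jQ$.

By exchangeability, every marginal of $\mathcal L_Q(B_j\mid B_{-j})$ equals $\pi$. Let $K$ be the divergence of the law of $B_{-j}$ from the corresponding marginal of $\nu$. The chain rule gives
$$J(Q)=K+n\,\mathbb E\,\mathrm{KL}(\pi\|P_j)+\mathbb E\,\mathrm{KL}\big(\mathcal L_Q(B_j\mid B_{-j})\,\|\,\pi^{\otimes n}\big).$$
The first two terms sum to $J(T_jQ)$, and the third is $\mathrm{KL}(Q\|T_jQ)$. This proves (3).

For the last claim, consider $X^0$ together with the knockoffs drawn in the first $j$ steps. Let $K_j$ be the divergence of their joint law from the product of its marginals. Let $I_j$ be the mutual information between $X_j^0$ and the variables on which step $j$ conditions. The chain rule gives $I_j\le K_{j-1}$ and $K_j=K_{j-1}+\kappa I_j$. Hence $J(Q_d)=K_d\le n^dK_0$. ∎

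### A.2 Approximate Factorization

All functions here are measurable, finite and nonnegative. Each of their variables belongs to some feature $j$ and is integrated against $P_j$. Unless stated otherwise, probabilities refer to the resulting product measure.

We work with sequences indexed by $t$ and suppress the index. We write $F\approx F'$ if $F_t-F_t'\to0$ in probability. This relation is preserved by finite products of sequences that are bounded in probability. Uniformly integrable (UI) sequences are bounded in probability, and they remain UI when some variables are integrated out.

Consider $F(y;z)$, where $y=(y_0,\dots,y_\kappa)$ is one block and $z$ collects the other variables. Define
$$m(z)=\int F(y;z)\,dy,\qquad m(y_0;z)=\int F(y;z)\,dy_1\cdots dy_\kappa,\qquad \rho F(y_0;z)=\frac{m(y_0;z)}{m(z)^{\kappa/n}},$$
with $\rho F=0$ where $m(z)=0$. We write $\rho_j$ when the block is block $j$. For a function $\alpha(y_0;z)$, its *tensor power* is $\alpha^\otimes(y;z)=\prod_k\alpha(y_k;z)$. If a multi-knockoff law $Q$ has density $q$ with respect to $\nu$, then $T_jQ$ has density $(\rho_jq)^\otimes$.

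Let $(y_{kl})$ be an $n\times n$ matrix of independent variables of the feature in question. We say that $F$ is *transposable* in this block if
$$\prod_{k=0}^\kappa F(y_{k0},\dots,y_{k\kappa};z)\approx\prod_{l=0}^\kappa F(y_{0l},\dots,y_{\kappa l};z). \tag{6}$$

**Lemma A.1.** *Let $F$ be UI.*

- *(a) If $F\approx\alpha^\otimes$ for some sequence $\alpha$, then $F$ is transposable.*
- *(b) If $F$ is transposable, then $\rho F$ is UI and $F\approx(\rho F)^\otimes$.*
- *(c) For any sequences $U$ and $W$, if $U^\otimes\approx W^\otimes$ then $U\approx W$.*

*Proof.* (a) Both sides of (6) are $\approx\prod_{k,l}\alpha(y_{kl};z)$.

(b) Fix $L>1$, and let $\mathcal E=\{1/L\le m(z)\le L\}$. If a product of $n$ factors exceeds $M^n$, then some factor exceeds $M$. So the integral of either side of (6), over the part of $\mathcal E$ where that side exceeds $M^n$, is at most $nL^\kappa\int F\mathbf 1\{F>M\}$. Both sides are therefore UI on $\mathcal E$, and their difference tends to zero in $L^1$ there. Integrating out rows $1,\dots,\kappa$ of the matrix gives
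$$\int_{\mathcal E}\Big|F(y;z)\,m(z)^\kappa-\prod_l m(y_l;z)\Big|\to0 .$$
Dividing by $m(z)^\kappa\ge L^{-\kappa}$, we get $\int_{\mathcal E}|F-(\rho F)^\otimes|\to0$.

Both $F$ and $(\rho F)^\otimes$ integrate over $y$ to $m(z)$. Hence each has integral at most $1/L+\int m\mathbf 1\{m>L\}$ outside $\mathcal E$. This tends to zero as $L\to\infty$, uniformly in $t$. Thus $F\approx(\rho F)^\otimes$.

On $\{m(z)\ge1/L\}$, the function $\rho F$ is dominated by the UI sequence $L\,m(y_0;z)$. On the complement its integral is at most $L^{-1/n}$, because $\int\rho F\,dy_0=m(z)^{1/n}$. Since $L$ is arbitrary, $\rho F$ is UI.

(c) Fix $\eta>0$. If $U(y_k;z)>W(y_k;z)+\eta$ for every $k$, then $U^\otimes-W^\otimes\ge\eta^n$. Given $z$, these $n$ events are independent and equally likely. Jensen's inequality gives
$$\mathbb P(U>W+\eta)^n\le\mathbb P(U^\otimes-W^\otimes\ge\eta^n)\to0 .$$
The same holds with $U$ and $W$ exchanged. ∎

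Call a sequence $q$ of functions of the array *almost fixed* if it is UI and, in every block $j$, we have $q\approx\alpha_j^\otimes$ for some sequence $\alpha_j$.

**Lemma A.2.** *If $q$ is almost fixed, then $g=\rho_d\cdots\rho_1q$ is UI and $q\approx\Pi g$.*

*Proof.* Let $F_i=\rho_i\cdots\rho_1q$. It has one variable for each feature $j\le i$ and a full block for each $j>i$. We show by induction that $F_i$ is UI and is transposable in every block $j>i$. For $F_0=q$, this is Lemma A.1(a).

Assume the claim for $F_{i-1}$. By Lemma A.1(b), $F_i$ is UI and
$$F_{i-1}\approx F_i^\otimes\quad\text{in block }i. \tag{7}$$
Fix $j>i$, and let $U$ and $W$ be the two sides of (6) for $F_i$ in block $j$. Take their tensor powers in the variable of feature $i$. Applying (7) to each of the $n$ factors shows that $U^\otimes$ and $W^\otimes$ are $\approx$ the two sides of (6) for $F_{i-1}$ in block $j$. By the induction hypothesis, $U^\otimes\approx W^\otimes$. Lemma A.1(c) gives $U\approx W$, which completes the induction.

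Substituting (7) successively for $i=1,\dots,d$ gives $q\approx\Pi F_d$. ∎

### A.3 Comparing Two Factorizations

We use the box-norm Hölder inequality. For nonnegative functions $g_\omega$, it states that
$$\int\prod_\omega g_\omega(x^\omega)\,d\nu\le\prod_\omega\Big(\int\Pi g_\omega\,d\nu\Big)^{1/n^d}. \tag{8}$$
We recall its proof. Fix a block $j$, and group the factors by the value of $\omega_j$, so that the integrand is $\prod_kG_k(x_j^k;z)$. Integrate over the block and apply Hölder's inequality in $z$. This gives the bound
$$\prod_k\Big(\int\Big(\int G_k(y_0;z)\,dy_0\Big)^ndz\Big)^{1/n}.$$
The $k$th integral is the left side of (8) for a new family, obtained by setting the $j$th entry of each subscript of $g$ to $k$. Repeating this for $j=1,\dots,d$ proves (8).

**Lemma A.3.** *Let $q$ and $q'$ be almost fixed sequences of densities of multi-knockoff laws for $P$. Then $\|q-q'\|_1\to0$.*

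*Proof.* Let $g$ be given by Lemma A.2. Since $\Pi g$ need not be UI, we first truncate it.

For fixed $M$, the sequence $(\Pi(g\wedge M)-q)_+$ is bounded and tends to zero in probability, hence in $L^1$. The $L^1$ convergence persists for some $M=M_t$ that tends to infinity slowly enough. Since $g$ is bounded in probability, $\Pi(g\wedge M_t)\approx q$. Since $q$ is UI, $(q-\Pi(g\wedge M_t))_+$ also tends to zero in $L^1$. Rescaling $g\wedge M_t$ by constants that tend to one, we obtain, for large $t$, functions $h$ with
$$\int\Pi h\,d\nu=1,\qquad\|\Pi h-q\|_1\to0 .$$
Construct $h'$ from $q'$ in the same way.

Under the density $\Pi h$, all corners have the same density with respect to $\mu$, namely
$$f(x^0)=h(x^0)\int\prod_{\omega\ne0}h(x^\omega)\,dx^1\cdots dx^\kappa .$$
Define $f'$ from $h'$ in the same way. Both $f$ and $f'$ tend to $dP/d\mu$ in $L^1$.

Apply (8) with $h'$ at the corner $\omega=0$ and $h$ at all the other corners. Then do the same with their roles exchanged. We obtain
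$$\int_{h>0}f\,\frac{h'}h\,d\mu\le1,\qquad\int_{h'>0}f'\,\frac h{h'}\,d\mu\le1 .$$
Let $w=f\wedge f'$. Both $h$ and $h'$ are positive where $w>0$, so
$$\int_{w>0}w\Big(\frac{h'}h+\frac h{h'}-2\Big)d\mu\le2-2\int w\,d\mu=\|f-f'\|_1\to0 .$$
The integrand is nonnegative, and $\int(f-w)\,d\mu\to0$. It follows that $h'/h\to1$ in probability under $f$.

A union bound over the $n^d$ corners now shows that $\Pi h'/\Pi h\to1$ in probability under $\Pi h$. Therefore
$$\|\Pi h-\Pi h'\|_1=2\,\mathbb E_{\Pi h}\big(1-\Pi h'/\Pi h\big)_+\to0,$$
which proves the lemma. ∎

### A.4 Proof of Theorem 3.2

On a convex set of laws that is closed in total variation, $\mathrm{KL}(\cdot\|\nu)$ has a unique minimizer provided that it is finite somewhere (Csiszár, 1975, Theorem 2.1). The multi-knockoff laws for $P$ form such a set, and $J(Q_d)<\infty$. So $Q^*$ exists and is unique. Let $q^*$ be its density.

*The equivalences.* Condition (ii) says that $T_jQ=Q$ for all $j$. By (3) and minimality, (i) implies (ii). Under (ii), the density of $Q$ is a tensor power in every block. Applying Lemma A.2 to the constant sequence gives (iii). Under (iii), the density is again a tensor power in every block, and so is $q^*$. Applying Lemma A.3 to these two constant sequences gives (i).

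*Convergence.* For $t\ge d$ we have $J(Q_t)\le J(Q_d)<\infty$, so the densities $q_t$ exist and are UI. By (3) and Pinsker's inequality,
$$\sum_{t>d}\|q_t-q_{t-1}\|_1^2\le2J(Q_d),$$
and hence $\|q_t-q_{t-1}\|_1\to0$.

Fix $j$. One of the last $d$ updates was $T_j$, and it produced a tensor power in block $j$. The $L^1$ distance from $q_t$ to that tensor power tends to zero. Thus $(q_t)$ is almost fixed. Applying Lemma A.3 to $(q_t)$ and the constant sequence $q^*$ gives $\|q_t-q^*\|_1\to0$. ∎

## B GAUSSIAN FEATURES

### B.1 Proof of Lemma 3.3

We may assume that the mean is zero. Realize $Q^{(s)}$ as
$$X_j^k=M_j+E_j^k-\bar E_j,$$
where $M\sim\mathcal N(0,R)$ and the $E_j^k\sim\mathcal N(0,s_j)$ are all independent, and $\bar E_j$ is the average over $k$.

The blocks $B_{-j}$ carry the same information as $M_{-j}$ and the centered noises of the other features. Hence $\mathcal L(X_j^0\mid B_{-j})$ is Gaussian, with linear mean and variance $\sigma_j^2+\theta s_j$, where $\sigma_j^2=1/(R^{-1})_{jj}$. The updated law is a Gaussian multi-knockoff law. Only the covariances within block $j$ change, and now $\mathrm{Var}(X_j^0-X_j^1)=2(\sigma_j^2+\theta s_j)$. This proves (4).

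The Schur complement of $R$ at $j$ changes from $\sigma_j^2$ to
$$\sigma_j^2-\theta(s_j'-s_j)=s_j'/n>0,$$
so $R$ remains positive definite. If $s_j>0$, then $\det R$ is multiplied by $(1+\kappa r_j)/n$, and $s_j$ is multiplied by $(1+\kappa r_j)/(nr_j)$. Substituting in (2) gives the gain $\gamma(r_j)$. ∎

Differentiating (2) shows that $r_j=1$ for all $j$ at $s^*$. So $Q^{(s^*)}$ is fixed by every $T_j$, and it equals $Q^*$ by Theorem 3.2.

### B.2 Proof of Proposition 2.1

The smallest eigenvalue of $\Sigma$ is $\ell=1/(1+\beta)$. By symmetry, all the $s_j^*$ are equal. Hence
$$s_j^*=\frac n{(R^{-1})_{jj}}\ge n(\ell-\theta s_j^*),$$
which gives $s_j^*\ge\ell$.

Now write $\Sigma=I-\frac bd\mathbf 1\mathbf 1^\top$, with $b=\beta/(1+\beta)$. After $j$ steps of SCIP, we have $s_i=0$ for $i>j$. At that point, set
$$w_j=\frac db-\sum_{i=1}^d\frac1{1-\theta s_i},$$
so that $w_0=d/\beta$. The Sherman–Morrison formula gives $(R^{-1})_{j+1,j+1}=1+1/w_j$. By (4),
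$$s_{j+1}=\frac{w_j}{1+w_j},\qquad w_{j+1}=w_j\Big(1-\frac\kappa{n+w_j}\Big)>0 .$$
Since $-\log(1-x)\ge x$, each step decreases $w_j+n\log w_j$ by at least
$$\frac{\kappa w_j}{n+w_j}+\frac{n\kappa}{n+w_j}=\kappa .$$
Therefore $s_{j+1}\le w_j\le w_0\exp\{(w_0-\kappa j)/n\}$, which is the stated bound. ∎

### B.3 Proof of Proposition 3.4

By Theorem 3.2(ii), the log-density of $Q^*$ is a quadratic with no term $x_j^kx_j^l$ for $k\ne l$. All other moments of order at most two agree under $Q^{(s)}$ and $Q^*$. Hence
$$\mathrm{KL}(Q^{(s)}\|Q^*)=H(Q^*)-H(Q^{(s)})=\Gamma/2,\qquad\text{where }\Gamma=\Phi(s^*)-\Phi(s).$$

**Progress of One Update.** Let $\psi(r)=r-1-\log r$ and $u_j=s_j^*/s_j$. Concavity of $\log\det$, followed by maximization over each $u_j$, gives
$$\Gamma\le\kappa\sum_j\big(\log u_j-r_j(u_j-1)\big)\le\kappa\sum_j\psi(r_j).$$
We have $\gamma(1)=\psi(1)=0$ and $\gamma'(r)=\kappa\psi'(r)/(1+\kappa r)$. Thus $\gamma\ge\psi/3$ on $(0,2]$, and $\gamma\ge\psi(2)/3>1/10$ on $[2,\infty)$. The greedy update therefore decreases $\Gamma$ by at least
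$$\min\Big\{\frac1{10},\ \frac\Gamma{3\kappa d}\Big\}.$$

**Initial Gap.** At the starting point $\mathrm{tr}(\Sigma^{-1}D)=1$, so $R\succ0$ and $\det R\ge(1-\theta)\det\Sigma$. At the optimum, $\det R\le\det\Sigma$ and
$$s_j^*=\mathrm{Var}_{Q^*}(X_j^0\mid B_{-j})\le1/(\Sigma^{-1})_{jj}.$$
So initially $\Gamma\le\log n+\kappa d\log d\le\kappa d\log(ed)$.

It follows that $\Gamma\le3\kappa d/10$ after at most $10\kappa d\log(ed)$ updates. Each later update multiplies $\Gamma$ by at most $1-1/(3\kappa d)$, so a further $\lceil3\kappa d\log(\kappa d/\varepsilon)\rceil$ updates give $\Gamma\le\varepsilon$. The total is at most $13\kappa d\log(e\kappa d/\varepsilon)$. ∎

## C PROOF OF THEOREM 4.1

**Sampling the Features.** In each cluster, the linear map $(x_{u,c})_c\mapsto(v_u,(a_{uw})_w)$ is onto, because the vectors $(1,c)$ span. To sample $P_G$, draw $v$ uniformly, draw a uniform solution of (5) on each edge, and draw a uniform preimage in each cluster. This also shows that $|A_G|=2^{d-|E|}$.

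**Admissible Arrays.** Let $\mathcal B$ be the set of arrays whose corners all lie in $A_G$. Every multi-knockoff law for $P_G$ is supported on $\mathcal B$. If $X^0=x$, the corners are obtained from $x$ by flipping any subset of the features whose blocks are nonconstant.

Fix $x\in A_G$. Flipping $x_{u,c}$ changes the left side of (5) on the edge $uw$ by $c_w$, and the right side by $v_w$. So the flip stays in $A_G$ exactly when $c=(v_w)_{w\in\partial u}$. We call this the *free feature* of cluster $u$ at $x$.

Now flip the free features of all the vertices in a set $S$. An edge with at most one endpoint in $S$ remains satisfied. If both endpoints lie in $S$, the left side of (5) changes by $v_u+v_w$ and the right side by $v_u+v_w+1$. Hence the result lies in $A_G$ exactly when $S$ is independent.

It follows that the arrays in $\mathcal B$ correspond bijectively to the pairs $(x,\xi)\in A_G\times\Xi$, where
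$$\Xi=\big\{(\xi_u)_{u\in V}:\ \xi_u\in\{0,1\}^\kappa,\ \{u:\xi_u\ne0\}\text{ is independent}\big\}.$$
The knockoff $X^k$ is obtained from $x$ by flipping the free feature of each $u$ with $\xi_u^k=1$.

**Part (a).** The uniform law on $\mathcal B$ is invariant under permutations within blocks. Its $X^0$-marginal is $P_G$, because $\Xi$ does not depend on $x$. It has the largest entropy of all laws on $\mathcal B$, so it is $Q^*$. Under this law $x$ and $\xi$ are independent, and each independent set $S$ corresponds to $(2^\kappa-1)^{|S|}$ elements of $\Xi$.

**Part (b).** Initially $\xi=0$. Suppose that $x$ and $\xi$ are independent when the algorithm reaches cluster $u$. The updates in this cluster leave $(x,\xi_{-u})$ unchanged.

Consider the update of feature $(u,c)$. Let $\mathcal E$ be the event that this feature is free and that $\xi_w=0$ for all $w\in\partial u$. This event is determined by the other blocks. Outside $\mathcal E$, the block is constant both before and after the update, since both laws are supported on $\mathcal B$.

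On $\mathcal E$, the other blocks carry exactly the information $(x_{-(u,c)},\xi_{-u})$. Indeed, the other blocks of cluster $u$ and the blocks of its neighbors are constant, and the identity of the free feature in any remaining cluster does not depend on $x_{u,c}$. Both values of $x_{u,c}$ give points of $A_G$, so its conditional law is a fair coin.

Exactly one feature of the cluster is free. So the updates of cluster $u$ together redraw $\xi_u$ uniformly from $\{0,1\}^\kappa$ if no neighbor lies in $S$, and leave $\xi_u=0$ otherwise. In the first case, $u$ belongs to $S$ with probability $\lambda/(1+\lambda)$. This is the Gibbs update of the hard-core model, and it takes constant time. It does not involve $x$, so $x$ and $\xi$ remain independent.

**Part (c).** Weitz (2006) gives a fully polynomial approximation scheme for $Z_G(\lambda)$ on graphs of maximum degree at most $\Delta$, whenever $\lambda<\lambda_c(\Delta)$. The conditional probabilities of the hard-core model are ratios of partition functions of induced subgraphs. We can therefore sample $S$ one vertex at a time, with total error $\varepsilon$, in polynomial time. Then we draw each $\xi_u$, for $u\in S$, uniformly among the nonzero vectors, and flip the free features of the observed $X^0$ accordingly.

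**Part (d).** Sly and Sun (2012, Theorem 1) show that for $\lambda>\lambda_c(\Delta)$, there is no fully polynomial randomized approximation scheme for $Z_G(\lambda)$ on $\Delta$-regular graphs, unless NP = RP. We build such a scheme from a sampler with error $1/4$, using the standard reduction of counting to sampling.

Let $G'$ be an induced subgraph of $G$, let $u$ be one of its vertices, and let $\delta>0$. Run the sampler on the disjoint union of $\lceil3/\delta^2\rceil$ copies of $G'$, and record the fraction of copies in which $u\notin S$. Under $Q^*$ the copies are independent. By Chebyshev's inequality, with probability at least $11/12$ this fraction is within $\delta$ of
$$\frac{Z_{G'-u}(\lambda)}{Z_{G'}(\lambda)}\ge\frac1{1+\lambda}.$$
Under the sampler, the same event has probability at least $11/12-1/4=2/3$. Taking the median of $O(\log(1+|V|))$ independent runs lowers the failure probability to $1/(4|V|)$.

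Delete the vertices of $G$ one at a time, and estimate each successive ratio with $\delta=\varepsilon/(4(1+\lambda)|V|)$. The product of the true ratios is $1/Z_G(\lambda)$. The reciprocal of the product of the estimates is thus within a factor $e^{\pm\varepsilon}$ of $Z_G(\lambda)$, with probability at least $3/4$. The running time is polynomial in $|V|$ and $1/\varepsilon$, so NP = RP. ∎
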